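\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{[\![#1]\!]}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\coorora}{\mathsf{Coordinate\ Oracle}}
\newcommand{\subcora}{\mathsf{Subcube\ Oracle}}
\newcommand{\stanora}{\mathsf{General\ Oracle}}
\newcommand{\pairora}{\mathsf{Pairwise\ Oracle}}

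\begin{document}
\title{The Computational Threshold for Identity Testing\\ with Subcube Conditional Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the running time of identity testing with conditional samples. A tester is given an Ising model $\mu$ and must decide whether a hidden distribution $\pi$ equals $\mu$ or is far from it. Blanca, Chen, \v{S}tefankovi\v{c} and Vigoda proved a computational phase transition for this problem when the tester can resample one coordinate of $\pi$. Their lower bound does not cover the $\subcora$, which samples from $\pi$ under an arbitrary pinning and can therefore solve $\mathsf{NP}$-hard problems on the tester's behalf.

We prove that the $\subcora$ does not move the threshold. For zero-field antiferromagnetic Ising models of width (maximum total coupling at a vertex) at most $W$, testing takes polynomial time with the $\coorora$ when $W\le1$. For every $W>1$ there is no polynomial-time tester even with the $\subcora$, and even at bounded degree, unless $\mathsf{RP}=\mathsf{NP}$. With equal couplings, hardness holds within a factor $1+o(1)$ of the tree uniqueness threshold as the degree grows, on multigraphs without fields and on simple graphs with bounded fields. The proof gives a reduction under which an unsatisfiable formula yields a model that is easy to sample under \emph{every} pinning. We complement this with a reduction from testing to sampling, which gives an efficient tester for bounded-degree ferromagnetic Ising models at every fixed temperature.
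\end{abstract}

\section{Introduction}

In identity testing we are given a description of a visible distribution $\mu$, a number $\varepsilon>0$, and oracle access to an arbitrary hidden distribution $\pi$. We must accept if $\pi=\mu$ and reject if $\pi$ is $\varepsilon$-far from $\mu$, each with probability at least $2/3$. Distance is measured in total variation (TV) or Kullback--Leibler (KL) divergence.

On $\{\pm1\}^n$ this may take exponentially many independent samples, which has led to the study of conditional sampling oracles~\cite{CRS}. The standard one in high dimensions is the $\subcora$~\cite{BC,CCKLW}: the tester fixes any set of coordinates and receives a sample of the others. This oracle removes the statistical obstacle, since $\widetilde O(n/\varepsilon^2)$ queries suffice in TV distance for every $\mu$~\cite{AFL}. It is also used to test implementations of samplers~\cite{BCPSS}. The known testers, however, need the conditional marginals of $\mu$, and for graphical models these may be hard to compute.

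Blanca, Chen, \v{S}tefankovi\v{c} and Vigoda~\cite{BCSV} studied the computational question for the much weaker $\coorora$, in which all coordinates but one are fixed. They gave an efficient tester whenever $\mu$ satisfies approximate tensorization of entropy. They also considered the antiferromagnetic Ising model with coupling $\beta$ and large maximum degree $d$, and showed that testing turns from easy to hard at the uniqueness threshold $\beta_c(d)=-\frac12\ln\frac d{d-2}$. They point out that their lower bound does not extend to the $\subcora$, because the reduction cannot simulate that oracle.

There is a reason to suspect that the answer could be different for the $\subcora$. An Ising model has full support, so every pinning is a legal query. When $\pi=\mu$, the tester thus has a sampler for all pinned versions of a hard model, and it can use this sampler to solve optimization problems of its own choosing. A lower bound has to show that this power does not help the tester to check the sampler. We prove such a bound, at the optimal threshold.

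\medskip\noindent\textbf{Computational hardness results.\ }
An Ising model with couplings $\beta_{uv}$ and fields $h_v$ is the distribution
\[
\mu(\sigma)\propto\exp\Big(\sum\nolimits_{\{u,v\}}\beta_{uv}\sigma_u\sigma_v+\sum\nolimits_v h_v\sigma_v\Big),\qquad \sigma\in\{\pm1\}^n .
\]
It is antiferromagnetic if all $\beta_{uv}\le0$. Its \emph{width} is $\max_v\sum_u|\beta_{uv}|$. The oracles are defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Fix $W>0$, and consider identity testing, in TV distance or KL divergence, for zero-field antiferromagnetic Ising models of width at most $W$.
\begin{enumerate}[(i)]
\item If $W\le1$, there is a polynomial-time tester that uses the $\coorora$ and the $\stanora$.
\item If $W>1$, then unless $\mathsf{RP}=\mathsf{NP}$ there is no polynomial-time tester, even with both the $\subcora$ and the $\pairora$. This holds for every fixed $\varepsilon\in(0,1)$, on graphs of maximum degree bounded in terms of $W$.
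\end{enumerate}
\end{theorem}

Part (ii) follows from a statement about models in which all edges have the same coupling.

\begin{theorem}\label{thm:uniform}
For every $\delta>0$ there is $\beta_0>0$ with the following property. For every rational $\beta\in(-\beta_0,0)$ and every $d\ge(1+\delta)/|\beta|$, the hardness conclusion of Theorem~\ref{thm:main}(ii) holds for Ising models with coupling $\beta$ on each edge, in both of these families:
\begin{enumerate}[(a)]
\item multigraphs of maximum degree $d$, with no fields;
\item simple graphs of maximum degree $d$, with fields $|h_v|\le1$.
\end{enumerate}
\end{theorem}

Since $\beta_c(d)=-(1+o(1))/d$, this reaches the uniqueness threshold asymptotically. In particular, family (b) has an efficient tester with the $\coorora$ whenever $\beta>\beta_c(d)$~\cite{BCSV}. The theorem does not give the exact threshold at a fixed degree; see Section~\ref{sec:open}.

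To our knowledge, these are the first computational lower bounds for testing Ising models with the $\subcora$, at any temperature. Earlier lower bounds allow only independent samples~\cite{BBCSV,BCSV20}, or oracles that are easy to implement for every Ising model~\cite{BCSV}.

\begin{remark}
As in~\cite{BCSV}, our hidden distribution is $\mu$ conditioned on not revealing a solution. The rest of the reduction is different. The usual reductions near a threshold~\cite{Sly,SS,GSV,GKK} encode maximum cut with two-phase gadgets, so sampling remains a cut problem on both sides of the gap. In our reduction the unsatisfiable side has no such gadgets to be frustrated: its free energy is concave in all directions but one. In this respect the construction is closer to the hardness of deciding convexity~\cite{AOPT}, and to Kunisky's average-case planting of a hidden phase~\cite{Kun}.
\end{remark}

\noindent\textbf{Algorithmic results.\ }
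Blanca et al.\ asked whether efficient testing is possible without approximate tensorization, and named two test cases. Mixtures of product distributions were settled by Gay, He, Kocurek and O'Donnell~\cite{GHKO}. The other case, the low-temperature ferromagnetic Ising model, follows from a simple general observation. Call $\mu$ on $\{\pm1\}^n$ \emph{$\eta$-balanced} if it has full support and all its single-site conditional probabilities are at least $\eta$.

\begin{theorem}\label{thm:alg}
Let $\mu$ be $\eta$-balanced. Suppose that its single-site conditional probabilities can be computed, and that it can be approximately sampled, in polynomial time. Then identity to $\mu$ can be tested, in TV distance or KL divergence, in time $\mathrm{poly}(n,1/\varepsilon,1/\eta)$ with the $\coorora$ and the $\stanora$.
\end{theorem}

Zero-field ferromagnetic Ising models have a polynomial-time sampler~\cite{JS,RW}. They therefore have a polynomial-time tester at every fixed temperature and degree.

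\section{Overview of Techniques}

We outline the proof of Theorem~\ref{thm:uniform}. The short proof of Theorem~\ref{thm:alg} is in Section~\ref{sec:alg}.

\subsection{A property that survives pinning}

Our models consist of \emph{clouds} of $M$ spins, where $M$ is a large constant, and of auxiliary \emph{units} of one or two spins, each attached to entire clouds. After the units are summed out, the vector $m$ of cloud magnetizations has law roughly $e^{M\Phi(m)}$ for an explicit free energy $\Phi$. The design ensures that pinning can only make $\Phi$ more concave. We therefore want $\Phi$ to be concave when the input formula is unsatisfiable, and to have a distant maximum when it is satisfiable.

Close to the threshold, a cloud with magnetization $w$ contributes about $-s^2w^2/2-w^4/6$, where we may choose the small number $s$. We can afford only weak interactions between clouds, but a weak \emph{cubic} form $T(w)$ can still overcome these terms. We take $T$ from a 3XOR instance with a strong form of soundness: in the unsatisfiable case its Hessian has small operator norm throughout the cube (Lemma~\ref{lem:pcp}).

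Without fields $\Phi$ is even, so we multiply $T$ by a spontaneous reference magnetization. The reference clouds are joined along an expander, and this creates just one direction in which concavity fails. To build the resulting quartic form we need terms $z^4$ of both signs. A single spin provides only $-z^4$, and a coupled pair provides $+z^4$ (Lemma~\ref{lem:quartic}).

\subsection{Simulating the oracle}

In the satisfiable case, the simulated answers must still come from one fixed distribution, since otherwise the tester has no guarantee. We use $\pi=\mu(\cdot\mid m\in\GG)$, where $\GG$ is a convex set on which the Hessian of $T$ is small. To sample from it we add Gaussian noise to $m$, and show that the noisy vector has a log-concave density near $\GG$, apart from the one exceptional direction. We sample the noisy vector, and then sample the spins from their posterior. If we ever meet a point outside $\GG$, we learn that the formula is satisfiable.

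Gaussian decompositions of this kind appear in~\cite{BB,CE}, and enumeration of a few exceptional directions appears in~\cite{KLR}. Small Hessians were used for rapid mixing and testing in~\cite{AJKPV}. Here we need the sharp constant in the Hessian bound, and we may use that bound only near $\GG$.

\section{Preliminaries}\label{sec:prelim}

A \emph{pinning} $\tau$ assigns values to a subset of the coordinates. On input $\tau$, the $\subcora$ returns a sample from $\pi(\cdot\mid\tau)$. The $\stanora$ and the $\coorora$ are its restrictions to pinnings of $0$ and of $n-1$ coordinates. On input $x,x'$, the $\pairora$ returns a sample from $\pi(\cdot\mid\{x,x'\})$. Our results hold whatever the oracles do when the conditioning event has probability zero.

We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $x\circ y$ for the entrywise product. A \emph{$\lambda$-expander} is the transition matrix of a regular multigraph with second singular value at most $\lambda$. For each fixed $\lambda>0$, one of constant degree can be constructed in polynomial time on any number of vertices. We use three standard results.

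\begin{fact}[{\cite{Feige,Raz}}]\label{fact:lc}
There is $c_0>0$ and a polynomial-time reduction from 3SAT to formulas with three variables per clause and five clauses per variable, such that satisfiable formulas remain satisfiable, and for unsatisfiable ones every assignment violates a $c_0$ fraction of the clauses. Moreover, if a two-prover game has value at most $1-c$, then the value of its $j$-fold parallel repetition tends to $0$ at a rate depending only on $c$ and the number of answers.
\end{fact}

\begin{fact}[{\cite[Chapters 13 and 14]{LP}}]\label{fact:contract}
Suppose a reversible Markov chain on a finite metric space contracts the Wasserstein distance by a factor $1-c$. Then its spectral gap is at least $c$. It is within TV distance $\zeta$ of stationarity after $\lceil c^{-1}\ln(R/\zeta)\rceil$ steps, where $R$ is the ratio of the largest to the smallest nonzero distance.
\end{fact}

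\begin{fact}[{\cite{AK,LV}}]\label{fact:logconcave}
Let $\KK\subset\R^k$ be a convex body with a weak membership oracle and a known point $y_0$ such that $B(y_0,1/R)\subseteq\KK\subseteq B(y_0,R)$. Let $V$ be convex and $R$-Lipschitz on $\KK$. In time $\mathrm{poly}(k,R,1/\zeta)$ one can sample from the density proportional to $e^{-V}$ on $\KK$ within TV distance $\zeta$, and estimate $\int_\KK e^{-V}$ within a factor $1\pm\zeta$ with probability $1-\zeta$.
\end{fact}

In Fact~\ref{fact:logconcave} it suffices to evaluate $V$ with inverse-polynomial additive error, since its values enter only through Metropolis filters and ratio estimators.

\section{Identity Testing via Sampling}\label{sec:alg}

The tester compares probabilities against a reference point, as is done with pair queries in~\cite{CRS,MPC}. We carry out each comparison along a path in the cube.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
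Draw $o\sim\pi$. Draw $\lceil20/\varepsilon\rceil$ targets from each of $\pi$ and $\mu$, the latter with total TV error $1/100$. Walk from $o$ to each target along a shortest path. For each edge of each path, use the $\coorora$ to estimate the conditional probability of one endpoint to within $\zeta=\eta\varepsilon/(100n)$, with total failure probability $1/100$. Reject if some estimate differs from its value under $\mu$ by more than $\zeta$. If $\pi=\mu$, we accept with probability at least $99/100$.

Let $f=\pi/\mu$ and $S=\{x:|\ln(f(x)/f(o))|\le\varepsilon/10\}$. Suppose we accept, and that the estimates are accurate on all edges of positive probability. We have $\pi(o)>0$, so by induction $\pi$ is positive along each path. On each edge, both conditional probabilities are within a factor $1\pm\varepsilon/(50n)$ of those of $\mu$. Hence all targets lie in $S$.

If $\pi(S)$ and $\mu(S)$ are both at least $1-\varepsilon/4$, then $\tv(\pi,\mu)\le\varepsilon/2+1-e^{-\varepsilon/5}<\varepsilon$. So when $\tv(\pi,\mu)\ge\varepsilon$, we accept with probability at most $e^{-5}+2/100$. The KL case follows from
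\[
D_{\mathrm{KL}}(\pi\|\mu)\le\sum\nolimits_{x:f(x)>1}(\pi(x)-\mu(x))(1+\ln f(x))\le\big(1+n\ln(1/\eta)\big)\,\tv(\pi,\mu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The model is $\eta$-balanced for a constant $\eta$. Multiply all couplings by $1-1/n$. The Glauber dynamics for the new model contracts Hamming distance by a factor $1-1/n^2$, so the new model can be sampled in polynomial time. The weight of each configuration has changed by a factor in $[e^{-1/2},e^{1/2}]$, so rejection sampling gives a sampler for $\mu$. Now apply Theorem~\ref{thm:alg}.
\end{proof}

\section{Hardness of Identity Testing with the Subcube Oracle}\label{sec:hard}

Section~\ref{sec:gadget} defines our models. Section~\ref{sec:red} gives the reduction, assuming two lemmas. The lemma that simulates the oracle is proved in Sections~\ref{sec:sim} and~\ref{sec:post}, and the lemma that constructs the instances is proved in Section~\ref{sec:constr}.

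\subsection{Clouds and units}\label{sec:gadget}

For a parameter $J$ close to $J_0=\frac12\ln\frac73$, let
\[
\Lambda_1(z)=\ln\cosh z,\qquad \Lambda_2(z)=\ln\frac{\cosh2z+e^{2J}}{1+e^{2J}} .
\]
Both functions are convex, $\Lambda_1''\le1$, and $\Lambda_2''(0)=6/5$ when $J=J_0$. Fix $z_0\in(0,1/4)$ such that
\begin{equation}\label{eq:dom}
\Lambda_2''(z)\ge1\qquad\text{whenever } |z|\le z_0\text{ and }|J-J_0|\le z_0 .
\end{equation}

A \emph{template} consists of such a $J$, a set $\VV$ of $k$ clouds, a symmetric matrix $Q\in\R_{\ge0}^{\VV\times\VV}$, and a list of \emph{types} $(j,\kappa,\xi)$. Here $j\in\{1,2\}$, $\kappa>0$ and $\xi\in\R_{\ge0}^\VV$, and we require $\|\xi\|_1\le z_0$ when $j=2$. The \emph{potential} and the \emph{free energy} of the template are the functions on $[-1,1]^\VV$ given by
\[
\Psi(m)=\sum_{(j,\kappa,\xi)}\kappa\,\Lambda_j(\ip\xi m)-\tfrac12m^{\top}Qm,\qquad
\Phi(m)=\Psi(m)-\sum_{v\in\VV}\iota(m_v),
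\]
where $\iota(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)\ge x^2/2$.

For an integer $M$, the template defines a zero-field antiferromagnetic Ising model $\mu$ as follows.
\begin{enumerate}
\item Each cloud has $M$ spins, and $m_v$ denotes their average. Distinct spins in clouds $u$ and $v$ have coupling $-Q_{uv}/M$.
\item Each type has $\lfloor\kappa M\rfloor$ \emph{units} of $j$ spins. Each spin of such a unit has coupling $-\xi_v/M$ with each spin of cloud $v$.
\item The two spins of a unit with $j=2$ have coupling $-J$.
\end{enumerate}
In the \emph{field version} of the model, the two spins in item 3 are uncoupled and receive fields $h$ and $-h$, where $\cosh2h=e^{2J}$. At $J=J_0$ we have $h<3/4$.

The \emph{width} of the template is the largest of the numbers $\|\xi\|_1+(j-1)J$, over types, and $\sum_uQ_{uv}+\sum_{(j,\kappa,\xi)}j\kappa\xi_v$, over clouds $v$. It bounds the width of $\mu$. A family of templates is \emph{bounded} if all entries and weights are $O(1)$, each $\xi$ and each row of $Q$ has $O(1)$ nonzero entries, and each cloud lies in the support of $O(1)$ types.

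\begin{lemma}\label{lem:pin}
Consider either version of the model for a bounded family. Under any pinning $\tau$, the free cloud spins have law proportional to $e^{M\Psi^\tau(m)}$, where
\[
\nabla^2\Psi^\tau(m)\preceq\nabla^2\Psi(m)\qquad\text{for all }m\in[-1,1]^\VV .
\]
Each $\partial_v\Psi^\tau$ depends on $O(1)$ coordinates, and the partial derivatives of $\Psi^\tau$ of orders $1$ to $3$ are $O(1)$, uniformly in $\tau$ and $M$. For the empty pinning, $|\Psi^\tau-\Psi|=O(k/M)$.
\end{lemma}

\begin{proof}
The units are independent given the clouds, so we sum them out one at a time. Let $z=\ip\xi m$. Up to a constant, a free unit adds $\Lambda_j(z)$ to the log-weight. For the field version this uses $2\cosh(z+h)\cosh(z-h)=\cosh2z+\cosh2h$. A fully pinned unit adds a linear function of $z$. A pair with one pinned spin adds a linear function and a translate of $\Lambda_1$, whose second derivative is at most $1\le\Lambda_2''(z)$ by~\eqref{eq:dom}. So each of the $\lfloor\kappa M\rfloor$ units adds a function with second derivative between $0$ and $\Lambda_j''(z)$. The couplings between clouds add $-\frac M2m^\top Qm$ and a constant. All the claims follow.
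\end{proof}

\subsection{The reduction}\label{sec:red}

Given a partition of the coordinates into \emph{fibers}, let $\|x\|_*$ be the maximum over fibers of the average of $|x_v|$ on the fiber.

\begin{definition}\label{def:hard}
A bounded family of templates indexed by 3-CNF formulas $\phi$ is \emph{hard} if there are constants $\alpha,\omega,c\in(0,1)$ for which the following holds. From $\phi$ one can compute in polynomial time the template, a partition of $\VV$ into fibers of size at least $|\phi|$, a unit vector $\mathbf u\in\R^\VV$, and linear matrix inequalities defining a convex set $\GG$ with $[-\omega,\omega]^\VV\subseteq\GG\subseteq[-1,1]^\VV$, such that:
\begin{enumerate}
\item[(H1)] If $m\in[-1,1]^\VV$ and $\|m-g\|_*\le\omega$ for some $g\in\GG$, then $a^\top\nabla^2\Psi(m)a\le(1-\alpha)|a|^2$ for all $a\perp\mathbf u$.
\item[(H2)] If $\phi$ is unsatisfiable, then $\GG=[-1,1]^\VV$.
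\item[(H3)] If $\phi$ is satisfiable, then $\max\Phi\ge\max_\GG\Phi+ck$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:exist}
For every $\delta>0$ there are an integer $K$ and a hard family of width at most $1+\delta$, with $J=J_0$, in which every nonzero entry of $Q$ and of the vectors $\xi$ equals $1/K$.
\end{lemma}

Fix a hard family. The visible distribution is $\mu$, in either version, and the hidden distribution is
\[
\pi=\mu(\cdot\mid m\in\GG).
\]
The next two lemmas hold for each fixed $M\ge M_0$, where $M_0$ depends only on $\alpha,\omega,c$ and the constants in the definition of boundedness.

\begin{lemma}\label{lem:far}
If $\phi$ is unsatisfiable, then $\pi=\mu$. Otherwise $\tv(\pi,\mu)\ge1-e^{-k}$ and $D_{\mathrm{KL}}(\pi\|\mu)\ge k$.
\end{lemma}

\begin{proof}
The first claim is (H2). By Lemma~\ref{lem:pin} and Stirling's formula, each of the $(M+1)^k$ values of $m$ has probability proportional to $\exp(M\Phi(m)+O(k\ln M))$. Rounding a maximizer of $\Phi$ to one of these values changes $\Phi$ by at most $ck/2$ when $M$ is large. Hence (H3) gives $\mu(m\in\GG)\le\exp(-cMk/2+O(k\ln M))\le e^{-k}$.
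\end{proof}

\begin{lemma}\label{lem:sim}
There is an algorithm that, given $\phi$, a pinning $\tau$ and $\zeta>0$, runs in time $\mathrm{poly}(|\phi|,1/\zeta)$ and is within TV distance $\zeta$ of the following behavior. It aborts with some probability $p_\tau$, and otherwise it returns a sample from $\pi(\cdot\mid\tau)$. If $\pi(\tau)=0$, then $p_\tau=1$. If $\phi$ is unsatisfiable, then $p_\tau\le ke^{-\Omega(|\phi|)}$ for every $\tau$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:uniform} and~\ref{thm:main}(ii)]
Take the family from Lemma~\ref{lem:exist} and put $M=\lfloor1/(K|\beta|)\rfloor$. Replace the common entry $1/K$ by $M|\beta|$. For (a), take $J=|\beta|\lfloor J_0/|\beta|\rfloor$. For (b), use the field version, with a rational $h$ for which $J\in[J_0-|\beta|,J_0]$.

As $\beta\to0$, these changes move $\Psi/k$ and $\nabla^2\Psi$ by $o(1)$, uniformly over the family and the cube. So for small $|\beta|$ the family remains hard, with constants independent of $\beta$, and $M\ge M_0$. Every coupling now equals $\beta$, except that in (a) each pair is joined by $J/|\beta|$ parallel edges of coupling $\beta$. The width has not increased, so all degrees are at most $(1+\delta)/|\beta|$.

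Suppose a polynomial-time tester exists. Given $\phi$, run it on $\mu$. Answer subcube queries by Lemma~\ref{lem:sim}, with $\zeta$ so small that the total error is $o(1)$. For a pair query, abort if either configuration has $m\notin\GG$; otherwise answer according to the ratio of the two weights under $\mu$, which is also their ratio under $\pi$. Declare $\phi$ unsatisfiable if there is no abort and the tester accepts.

If $\phi$ is unsatisfiable, then $\pi=\mu$ and an abort has probability $o(1)$, so we make this declaration with probability at least $2/3-o(1)$. Suppose $\phi$ is satisfiable. Up to the $o(1)$ simulation error, each transcript without an abort is at most as likely as it is under the true oracles for $\pi$. By Lemma~\ref{lem:far}, we make the declaration with probability at most $1/3+o(1)$. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{RP}=\mathsf{NP}$.

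Theorem~\ref{thm:main}(ii) follows from (a), applied with $\delta=W-1$, by merging parallel edges in the models just constructed.
\end{proof}

\subsection{Simulating the oracle: proof of Lemma~\ref{lem:sim}}\label{sec:sim}

Fix $\tau$, and let $L$ be a large constant. Consider the joint law of
\begin{equation}\label{eq:joint}
\sigma\sim\mu(\cdot\mid\tau),\qquad y=m(\sigma)+e,\qquad e\sim N\big(0,(LM)^{-1}I\big)\text{ independent of }\sigma .
\end{equation}
Let $p$ be the density of $y$. Let $\nu_y$ be the law of $m$ given $y$, with mean $\bar m$ and covariance matrix $\Sigma$. The values of $m$ consistent with $\tau$ form a grid, whose convex hull is a box $\BB$. Let $\hat y$ be the point of $\BB$ nearest to $y$.

\begin{lemma}\label{lem:post}
Let $L$ be large, and let $M$ be large in terms of $L$. For all $\phi$, $\tau$ and $y\in\R^\VV$:
\begin{enumerate}[(a)]
\item $\nu_y$ can be sampled within TV distance $\zeta$ in polynomial time;
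\item $\|\bar m-\hat y\|_\infty\le\omega/2$;
\item $M\Sigma\preceq\big((L+1)I-\nabla^2\Psi^\tau(\bar m)\big)^{-1}+O_L(M^{-1/2})\,I$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Let $\NN=\{e:\|e\|_*\le\omega/4\}$ and $\KK=(\GG+\NN)\cap(\BB+\NN)$. The algorithm has four steps.
\begin{enumerate}
\item Pick any configuration consistent with $\tau$. Abort if its magnetization vector $y_0$ is not in $\GG$.
\item Sample $y$ from $p$ restricted to $\KK$.
\item Sample $m\sim\nu_y$. Then sample the free cloud spins uniformly given $m$, and the free unit spins given the clouds.
\item Return the configuration if $m\in\GG$ and $y-m\in\NN$. Otherwise abort.
\end{enumerate}

\emph{Correctness.} Steps 2 and 3 sample from~\eqref{eq:joint} conditioned on $y\in\KK$. The event in Step 4 implies $y\in\KK$. So a returned configuration has the law of $\sigma$ conditioned on $m\in\GG$ and $e\in\NN$. By independence, this law is $\pi(\cdot\mid\tau)$. If $\pi(\tau)=0$, then Step 1 aborts.

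If $\phi$ is unsatisfiable, then (H2) shows that the abort probability is at most the unconditioned probability of $e\notin\NN$. For large $M$ we have $\E|e_v|\le\omega/8$. Gaussian concentration on each fiber then bounds this probability by $ke^{-\Omega(|\phi|)}$.

\emph{Convexity.} It remains to implement Step 2. Differentiating $p$ gives
\begin{equation}\label{eq:score}
\nabla\ln p(y)=LM(\bar m-y),\qquad -\nabla^2\ln p(y)=LM\,(I-LM\Sigma).
\end{equation}
Let $y\in\KK$. Then $\|y-\hat y\|_*\le\omega/4$, and $\|y-g\|_*\le\omega/4$ for some $g\in\GG$. By Lemma~\ref{lem:post}(b), $\|\bar m-g\|_*\le\omega$. Put $S=I-\nabla^2\Psi^\tau(\bar m)$. By Lemma~\ref{lem:pin} and (H1), $\|S\|=O(1)$ and $a^\top Sa\ge\alpha|a|^2$ for $a\perp\mathbf u$. Lemma~\ref{lem:post}(c) gives
\[
I-LM\Sigma\ \succeq\ I-(I+S/L)^{-1}-O_L(M^{-1/2})I\ \succeq\ S/L-\big(O(L^{-2})+O_L(M^{-1/2})\big)I .
\]
Choose $L$ large and then $M$ large. The matrix $I-LM\Sigma$ then has norm at most $1$, and its quadratic form is at least $\alpha|a|^2/(2L)$ on $\mathbf u^\perp$. Adding $(1+2L/\alpha)\mathbf u\mathbf u^\top$ makes it positive semidefinite. Hence, with $\Gamma=LM(1+2L/\alpha)$, the function
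\[
p_x(y)=p(y)\exp\big(-\Gamma(\ip{\mathbf u}y-x)^2/2\big)
\]
is log-concave on $\KK$ for every $x\in\R$.

\emph{Implementation.} The integral of $p_x(y)$ over $x$ is a constant multiple of $p(y)$. Since $\KK$ has polynomial diameter, a Riemann sum with polynomially many terms approximates this integral, uniformly on $\KK$, to any inverse-polynomial relative error. So it suffices to integrate each $p_x$ in the sum over $\KK$, choose $x$ in proportion to the results, and sample from $p_x$.

We do this by Fact~\ref{fact:logconcave}. The body $\KK$ contains the ball of radius $\omega/4$ around $y_0$. Weak membership in it is a convex program, solved by the ellipsoid method. By~\eqref{eq:score}, $\ln p_x$ has a polynomial Lipschitz constant on $\KK$. Finally, we estimate $\ln p(y)-\ln p(y_0)$ to inverse-polynomial accuracy, with exponentially small failure probability, by integrating~\eqref{eq:score} along a segment and estimating $\bar m$ with Lemma~\ref{lem:post}(a).
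\end{proof}

\subsection{The posterior distribution: proof of Lemma~\ref{lem:post}}\label{sec:post}

Given $y$, the free cloud spins have law proportional to $e^{MG(m)}$, where $G(m)=\Psi^\tau(m)-\frac L2|m-y|^2$. Let $n_v$ be the number of free spins in cloud $v$. Write $\E_v,\Var_v,\Cov_v$ for moments under $\nu_y$ conditional on all magnetizations other than $m_v$. By Lemma~\ref{lem:pin}, there is a constant $C_0$ that bounds $\sup|\partial_v\Psi^\tau|$ and $\sum_u\sup|\partial_u\partial_v\Psi^\tau|$ for all $v$. We assume $M\ge L\ge2C_0$.

\begin{proof}[Proof of (a)]
Fix the other magnetizations at arbitrary values in $[-1,1]$. The number $i$ of free plus spins in cloud $v$ has law $q(i)\propto\binom{n_v}ie^{MG}$. The second differences of $\ln q$ are at most $4(C_0-L)/M\le-2L/M$. So if $i_0$ is a mode, then $q(i_0\pm\ell)e^{L\ell(\ell-1)/M}$ is nonincreasing in $\ell\ge0$. On either side of the mode, $|i-i_0|$ is therefore stochastically dominated by the law proportional to $e^{-L\ell(\ell-1)/M}$. As $m_v$ moves in steps of $2/M$, there is an absolute constant $C$ with
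\begin{equation}\label{eq:oned}
\Var_v(m_v)\le\frac C{LM},\qquad \E_v(m_v-\E_vm_v)^4\le\frac C{(LM)^2}.
\end{equation}
For a $1$-Lipschitz function $f$ and $u\ne v$, it follows that
\[
|\partial_u\E_vf(m_v)|=|\Cov_v(f(m_v),M\partial_u\Psi^\tau)|\le M\sup|\partial_u\partial_v\Psi^\tau|\,\Var_v(m_v)\le\frac CL\sup|\partial_u\partial_v\Psi^\tau| .
\]
For large $L$ these bounds sum over $v$ to at most $1/2$. Hence the chain that resamples $m_v$ for a uniformly random $v$ contracts the $\ell_1$ Wasserstein distance by a factor $1-1/(2k)$. Fact~\ref{fact:contract} gives (a), and also the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\Var f\le2\sum\nolimits_v\E\,\Var_vf\qquad\text{for every function $f$ of $m$.}
\end{equation}
\end{proof}

\begin{proof}[Proof of (b)]
Let $x_0$ be the grid value of $m_v$ nearest to $y_v$. Every grid value $x$ satisfies $(x-y_v)^2-(x_0-y_v)^2\ge(x-\hat y_v)^2-M^{-2}$. Comparing weights with $x_0$, conditionally on the other clouds, gives
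\[
\Pr\big(|m_v-\hat y_v|>\omega/4\big)\le2^M\exp\big(2C_0M+1-LM\omega^2/32\big)\le\omega/8
\]
for large $L$. Thus $\E|m_v-\hat y_v|\le\omega/2$.
\end{proof}

\begin{proof}[Proof of (c)]
We linearize the mean-field equation, in the spirit of Stein's method~\cite{Cha}. Implied constants may now depend on $L$, but not on $M,\phi,\tau$ or $y$.

Let $\Delta=m-\bar m$. By~\eqref{eq:oned} and~\eqref{eq:poincare}, $\|\Sigma\|=O(1/M)$, and
\[
\Var(\Delta_v^2)\le2\,\E\big[8(\E_v\Delta_v)^2\,\Var_v(m_v)+2\,\E_v(m_v-\E_vm_v)^4\big]=O(M^{-2}).
\]
Hence $\E\Delta_v^4=O(M^{-2})$.

For a free spin $i$ of cloud $v$, let $t_i$ be its expectation given $y$ and all other cloud spins. Then $t_i=\tanh(\partial_vG(m))+O(1/M)$. Define
\[
Z_v=\frac1M\sum_{i\text{ free in }v}(\sigma_i-t_i),\qquad D_v=\frac{n_v}M\,\mathrm{sech}^2(\partial_vG(\bar m))\in[0,1],\qquad A=-\nabla^2G(\bar m),
\]
and let $D$ be the diagonal matrix with entries $D_v$. By symmetry within the cloud, $Z_v$ is a function of $O(1)$ coordinates of $m$. For a cloud spin $j$, the expectation $\E[(\sigma_i-t_i)\sigma_j]$ is $0$ if $j\ne i$ and is $\E[1-t_i^2]$ if $j=i$. So the matrix $\Cov(Z,m)$ is diagonal, and
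\begin{equation}\label{eq:stein}
\|M\,\Cov(Z,m)-D\|=O(M^{-1/2}).
\end{equation}

Taylor expansion at $\bar m$ gives $Z=\mathrm{const}+(I+DA)\Delta+R$. Here $|R_v|=O(1/M+\sum_u\Delta_u^2)$, where $u$ ranges over the $O(1)$ coordinates on which $Z_v$ depends. This is uniform in $y$, because $\nabla^2G$ does not involve $y$ and $\tanh$ has bounded derivatives. Thus $\E R_v^2=O(M^{-2})$. Each coordinate of $m$ affects $O(1)$ of the $R_v$, so~\eqref{eq:poincare} gives $\Var\ip aR=O(M^{-2})|a|^2$ for all $a$. By Cauchy--Schwarz, $\|\Cov(R,m)\|=O(M^{-3/2})$. Together with~\eqref{eq:stein}, this yields
\[
\|(I+DA)M\Sigma-D\|=O(M^{-1/2}).
\]
We have $\frac L2I\preceq A\preceq\frac{3L}2I$, so $(I+DA)^{-1}=A^{-1}(A^{-1}+D)^{-1}$ has norm at most $3$. Finally, $(I+DA)^{-1}D\preceq(I+A)^{-1}$: for invertible $D$ the left side is $(D^{-1}+A)^{-1}$, and the general case follows by continuity. Since $I+A=(L+1)I-\nabla^2\Psi^\tau(\bar m)$, this proves (c).
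\end{proof}

\section{Construction of the Hard Instances}\label{sec:constr}

This section proves Lemma~\ref{lem:exist}. Throughout, $J=J_0$.

\subsection{A 3XOR instance with small Hessian}

\begin{lemma}\label{lem:pcp}
For every $\gamma\in(0,1)$ there are constants $D$ and $\omega\in(0,\gamma]$ for which the following objects can be computed from a formula $\phi$ in polynomial time:
\begin{itemize}
\item a set $X$ of size $N$, partitioned into fibers of size at least $|\phi|$;
\item a list of constraints $(i_1,i_2,i_3,\chi)\in X^3\times\{\pm1\}$, in which every element of $X$ occurs exactly $D$ times in each of the three positions;
\item a seminorm $\sn x$ on $\R^X$, equal to the maximum over fibers of the operator norm of a matrix that is linear in the restriction of $x$ to the fiber.
\end{itemize}
The form $T(x^1,x^2,x^3)=\frac1D\sum\chi\,x^1_{i_1}x^2_{i_2}x^3_{i_3}$ is invariant under cyclic shifts of its arguments, and:
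\begin{enumerate}[(a)]
\item $|T(x^1,x^2,x^3)|\le\sn{x^1}\,|x^2|\,|x^3|$;
\item $\sn x\le\gamma$ whenever $\|x\|_\infty\le2$ and $\|x\|_*\le\omega$;
\item if $\phi$ is unsatisfiable, then $\sn x\le\gamma$ whenever $\|x\|_\infty\le1$;
\item if $\phi$ is satisfiable, then $T(x,x,x)=N/8$ for some $x\in\{\pm1\}^X$.
\end{enumerate}
\end{lemma}

The proof combines three known devices: adding trivial constraints along an expander~\cite{DS}, H\aa stad's test~\cite{Has}, and Chan's direct sum~\cite{Chan}.

\begin{proof}
Put $B=16/\gamma$ and $\omega=\gamma/(2B^2)$.

\emph{Step 1: an expanding game.} Take the clause--variable game of the formula from Fact~\ref{fact:lc}, using disjoint copies so that there are at least $|\phi|$ clauses. Place an expander of degree $d'$ on the clauses. On the variable side add $\ell$ copies of the clause set, each joined to the clauses by this expander. The new edges carry a constant projection, so they can all be satisfied whatever the clause labels are. Give old edges multiplicity $d'$ and new edges multiplicity $5$. The graph is then biregular.

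A two-step walk from a clause uses old edges with probability $3/(3+5\ell)$, and otherwise takes two expander steps. So for large $\ell$ and a good enough expander, the normalized graph has second singular value at most $1/B$. Parallel repetition preserves this bound. By Fact~\ref{fact:lc} we obtain a biregular projection game of constant degree and constant alphabet, with second singular value at most $1/B$. Its value is $1$ if $\phi$ is satisfiable, and at most $\omega^2$ otherwise. Call its sides $U,V$ and its projections $P_{uv}:\Sigma_U\to\Sigma_V$.

\emph{Step 2: the test.} Each $u\in U$ has two odd functions $f_u,h_u$ on $\{\pm1\}^{\Sigma_U}$, and each $v\in V$ has an odd function $g_v$ on $\{\pm1\}^{\Sigma_V}$. Choose a random edge $uv$, uniform $x\in\{\pm1\}^{\Sigma_V}$ and $y\in\{\pm1\}^{\Sigma_U}$, and a vector $e\in\{\pm1\}^{\Sigma_U}$ of independent signs of mean $1/2$. With $z_j=x_{P_{uv}(j)}y_je_j$, let
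\[
T_0(f,g,h)=\E[f_u(z)g_v(x)h_u(y)].
\]
Storing one value for each antipodal pair, we may write this as $\E[\chi f(a)g(b)h(c)]$. Here $(a,b,c,\chi)$ is a uniformly random constraint from a list of bounded degree, and $a,b,c$ are uniform on index sets $X_a,X_b,X_c$. Given the edge, $x$ and $y$ are independent. Hence the joint law of $(b,c)$ also has second singular value at most $1/B$.

If $\phi$ is satisfiable, the dictator functions of a satisfying labeling give $T_0=1/2$. In general, let $P_{uv}^{\oplus}(S)$ be the set of labels with an odd number of preimages in $S$. For tables bounded by $1$, Fourier expansion and Cauchy--Schwarz give
\[
T_0^2=\Big(\E_{uv}\sum_S2^{-|S|}\hat f_u(S)\hat h_u(S)\hat g_v(P_{uv}^{\oplus}(S))\Big)^2\le\E_{uv}\sum_{|S|\text{ odd}}\frac1{|S|}\hat h_u(S)^2\,\hat g_v(P_{uv}^{\oplus}(S))^2 .
\]
The right side is at most the value of the game. To see this, let $u$ and $v$ draw sets with probabilities $\hat h_u^2$ and $\hat g_v^2$, and answer with random elements of these sets. Let $\mathrm{bias}(f)$ be the maximum of $T_0(f,g,h)$ over $g,h$ bounded by $1$. We have shown that $\mathrm{bias}(f)\le\omega$ when $\phi$ is unsatisfiable and $\|f\|_\infty\le1$. Also, $\mathrm{bias}(f)\le\E|f|$ always.

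Let $\|f\|_\circ$ be the maximum of $T_0(f,g,h)$ subject to $\E g^2\le1$ and $\E h^2\le1$. This is an operator norm. We claim that
\begin{equation}\label{eq:trunc}
\|f\|_\infty\le2\ \text{ and }\ \mathrm{bias}(f)\le\omega\quad\Longrightarrow\quad\|f\|_\circ\le\gamma .
\end{equation}
Write $g=g'+g''$, where $g'$ keeps the entries of size at most $B$, and split $h$ in the same way. Then $\E|g''|\le1/B$, so the singular value bound gives
\[
|T_0(f,g'',h)|\le2\,\E\big[|g''(b)|\,|h(c)|\big]\le2\big(\E|g''|\,\E|h|+1/B\big)\le4/B .
\]
The same bound holds for $T_0(f,g',h'')$, and $|T_0(f,g',h')|\le B^2\omega$. The three bounds sum to $\gamma$, which proves~\eqref{eq:trunc}.

\emph{Step 3: symmetrization.} Let $X=X_a\times X_b\times X_c$, with fibers $X_a\times\{b\}\times\{c\}$. For three independent constraints $(a_i,b_i,c_i,\chi_i)$, define
\[
T(x^1,x^2,x^3)=N\,\E\big[\chi_1\chi_2\chi_3\;x^1(a_1,b_2,c_3)\,x^2(a_2,b_3,c_1)\,x^3(a_3,b_1,c_2)\big],
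\]
and let $\sn x=\max_{b,c}\|x(\cdot,b,c)\|_\circ$. The form is cyclically invariant. Each of its three indices is uniform on $X$, so the list is regular, of constant degree $D$.

For (a), fix the second and third constraints and average over the first. The result is at most $\sn{x^1}$ times the root mean squares of $x^3(a_3,\cdot,c_2)$ and $x^2(a_2,b_3,\cdot)$. Now average over the other two constraints and apply Cauchy--Schwarz. Parts (b) and (c) follow from~\eqref{eq:trunc}. For (d), take $x(a,b,c)=f(a)g(b)h(c)$ with the dictator tables.
\end{proof}

\subsection{The quartic gadget}

\begin{lemma}\label{lem:quartic}
For each sign there is a finite combination $F_\pm(z)=\sum_i\kappa_i\Lambda_{j_i}(a_iz)$, with $\kappa_i>0$ and $0<a_i\le1$, whose Taylor series is $c_\pm z^2\pm z^4+O(z^{12})$ for some $c_\pm>0$.
\end{lemma}

\begin{proof}
The derivatives of $\ln(1-p+p\cosh z)$ at $0$ of orders $4,6,8,10$ are $p$ times
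\begin{gather*}
1-3p,\qquad 1-15p+30p^2,\qquad 1-63p+420p^2-630p^3,\\
1-255p+4410p^2-18900p^3+22680p^4 .
\end{gather*}
The function $\Lambda_1(z)$ is the case $p=1$, which gives $-2,\ 16,\ -272,\ 7936$. The function $\Lambda_2(z/2)$ is the case $p=3/10$, which gives $0.1,\ -0.8,\ 2.89,\ -5.192$. So $\Lambda_1$ and $\Lambda_2$ have coefficients of opposite signs in each of these four orders.

Consider the convex cone in $\R^4$ generated by these four coefficients of $\Lambda_j(az)$, for $j\in\{1,2\}$ and $0<a\le1$. If it were not all of $\R^4$, some nonzero linear functional would be nonnegative on it. As $a\to0$, the value of this functional is dominated by the lowest order that it involves. That value is negative for one of the two choices of $j$, a contradiction. Hence the cone contains $(\pm1,0,0,0)$.
\end{proof}

\subsection{The template}

\begin{lemma}\label{lem:weighted}
For every $\delta\in(0,1/2]$ there is a hard family of width at most $1+\delta$ in which all entries of $Q$ and of the vectors $\xi$ are at most $1$.
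\end{lemma}

\begin{proof}
\emph{Parameters.} Let $b=1+\delta/2$, and define $r_0>0$ by $r_0^2=\max_x(\Lambda_1(bx)-\iota(x))$. This maximum is positive because $b>1$. Let $\theta$ be a small multiple of $\delta$, and then let $t>0$ be sufficiently small. Asymptotic notation in this proof refers to $t\to0$. Set
\[
\rho=24\theta t^3,\qquad s=\rho r_0/100,\qquad\gamma=s^2/100 ,
\]
and apply Lemma~\ref{lem:pcp} with this $\gamma$.

The set $\VV$ consists of four copies of $X$, each with its fibers. We write $m=(r,w)$ with $w=(w^1,w^2,w^3)$, and call $r$ the reference. Let $\mathbf u$ be the normalized indicator of the reference clouds, and let
\[
\GG=\{m\in[-1,1]^\VV:\sn{w^j}\le\gamma\text{ for }j=1,2,3\}.
\]
Parts (b) and (c) of Lemma~\ref{lem:pcp} give $[-\omega,\omega]^\VV\subseteq\GG$ and (H2).

Let $P=P_1P_2$, where $P_1$ acts as an $\omega$-expander on each fiber and $P_2$ is an $\omega$-expander on $X$. The matrix $P$ is doubly stochastic, and $|Pq|\le\omega|q|$ for $q\perp\mathbf 1$. For $r\in[-1,1]^X$, the vector $Pr$ is within $\|\cdot\|_*$-distance $\omega$ of a vector in $[-1,1]^X$ that is constant on fibers.

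\emph{The potential.} We include single-spin types that contribute $\Lambda_1(\sqrt{1-s^2}\,w^j_i)$ and $\Lambda_1(b(Pr)_i)$ for all $i\in X$ and all $j$. For each constraint $(i_1,i_2,i_3,\chi)$, consider the four linear forms $\ell_0=(Pr)_{i_1}$ and $\ell_j=w^j_{i_j}$ for $j=1,2,3$. For each nonempty $S\subseteq\{0,1,2,3\}$, let $\ell_S=\sum_{j\in S}\ell_j$. We include types that contribute
\[
\frac\theta{Dt}\,F_\pm(t\ell_S),\qquad\text{where the sign is that of }\chi(-1)^{|S|}.
\]
The quadratic term of this function is a positive multiple of $\ell_S^2$, and $\ell_S$ has nonnegative coefficients. We cancel it by adding the corresponding nonnegative matrix to $Q$.

The types that come from constraints have $\|\xi\|_1\le4t\le z_0$. For any one cloud, the coefficients of that cloud in all the forms $\ell_S$ sum to $8D$. So the constraints add $O(\theta)$ to the width at each cloud, with an absolute implied constant. For small $\theta$ the width is at most $1+\delta$. The entries of $P$ are at most $\omega+1/N$, so all entries of $Q$ and $\xi$ are at most $1$. The family is bounded, and its parameters come from a finite set that depends only on $\delta$.

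The identity $\sum_S(-1)^{|S|}\ell_S^4=24\ell_0\ell_1\ell_2\ell_3$ now gives
\begin{equation}\label{eq:psi}
\Psi(r,w)=\sum_{i,j}\Lambda_1\big(\sqrt{1-s^2}\,w^j_i\big)+\sum_i\Lambda_1\big(b(Pr)_i\big)+\rho\,T(Pr\circ w^1,w^2,w^3)+R(r,w).
\end{equation}
By Lemma~\ref{lem:quartic}, each of $|R|/N$, $\|\nabla R\|_\infty$ and $\|\nabla^2R\|$ is $O(t^{11})=o(s^3)$ on the cube. The implied constants do not depend on $D$ or $P$.

\emph{Proof of (H1).} Let $m$ be as in (H1). Lemma~\ref{lem:pcp}(b) gives $\sn{w^j}\le2\gamma$. Multiplying each fiber by a number in $[-1,1]$ does not increase the seminorm, so a second use of (b) gives $\sn{Pr\circ w^1}\le3\gamma$.

Let $a=(q,y^1,y^2,y^3)$ with $q\perp\mathbf 1$. The second derivative of $T(Pr\circ w^1,w^2,w^3)$ in direction $a$ is twice a sum of six terms, one for each pair of blocks of $a$. By regularity, the term for $(q,y^1)$ satisfies
\[
|T(Pq\circ y^1,w^2,w^3)|\le\|Pq\circ y^1\|_1\le\omega|q|\,|y^1| .
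\]
In each of the other five terms, one argument of $T$ is $Pr\circ w^1$, $w^2$ or $w^3$. By Lemma~\ref{lem:pcp}(a), such a term is at most $3\gamma$ times the product of the norms of its two blocks. So the second derivative is at most $9\gamma|a|^2$. The first two sums in~\eqref{eq:psi} contribute at most $(1-s^2)\sum_j|y^j|^2+b^2\omega^2|q|^2$. Altogether,
\[
a^\top\nabla^2\Psi(m)a\le\big(1-s^2+9\rho\gamma+o(s^3)\big)|a|^2\le(1-s^2/2)|a|^2 .
\]

\emph{Proof of (H3).} Let $r^*$ maximize $\Phi(\cdot,0)$. For $(r,w)\in\GG$, the inequalities $\Lambda_1(x)\le x^2/2\le\iota(x)$ and Lemma~\ref{lem:pcp}(a) give
\[
\Phi(r,w)-\Phi(r,0)\le-\tfrac12s^2|w|^2+\rho\gamma|w|^2+o(s^3)\|w\|_1\le o(s^4)N .
\]
Thus $\max_\GG\Phi\le\Phi(r^*,0)+o(s^4)N$.

Let $\bar r$ be the average entry of $r^*$. Constant vectors show that $\Phi(r^*,0)\ge(r_0^2-o(1))N$. On the other hand, since $b\omega\le1$,
\[
\Phi(r^*,0)\le\tfrac12b^2|Pr^*|^2-\tfrac12|r^*|^2+o(1)N\le\big(\tfrac12(b^2-1)\bar r^2+o(1)\big)N .
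\]
Hence $|\bar r|\ge r_0$. Take $x$ from Lemma~\ref{lem:pcp}(d), and set $w^1=\mathrm{sign}(\bar r)\,sx$ and $w^2=w^3=sx$. Since $\|Pr^*-\bar r\mathbf 1\|_1\le\omega N$,
\[
\rho\,T(Pr^*\circ w^1,w^2,w^3)\ge\rho s^3(r_0/8-\omega)N\ge10s^4N .
\]
Each of the $3N$ coordinates of $w$ contributes a further $\Lambda_1(s\sqrt{1-s^2})-\iota(s)=-\frac23s^4+O(s^6)\ge-s^4$. The term $R$ changes by $o(s^4)N$. Therefore $\max\Phi\ge\Phi(r^*,0)+(7-o(1))s^4N$. As $k=4N$, (H3) holds with $c=s^4$.
\end{proof}

\subsection{Making the couplings equal: proof of Lemma~\ref{lem:exist}}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
We may assume $\delta\le1$. Start from the family of Lemma~\ref{lem:weighted} with $\delta/2$. Asymptotic notation now refers to $K\to\infty$. The new set of clouds is $\VV\times[K]$. Let $\Pi$ be the map that averages a vector over the second index.

For a type $(j,\kappa,\xi)$, consider all sets $S\subseteq\VV\times[K]$ that contain exactly $\lfloor K\xi_v\rfloor$ copies of each cloud $v$. Replace the type by one type with vector $\mathbf 1_S/K$ for each such $S$, and divide the total weight $K\kappa$ equally among them. Replace each nonzero $Q_{uv}$ by a block $A_{uv}/K$. Here $A_{uv}=A_{vu}^\top$ is a $K\times K$ zero--one matrix with $\|A_{uv}-Q_{uv}\mathbf 1\mathbf 1^\top\|=o(K)$ and row sums at most $(Q_{uv}+o(1))K$. Random matrices have these properties, and only finitely many are needed. For fixed $K$ the new family is bounded, its nonzero entries equal $1/K$, and its width is at most $1+\delta/2+o(1)$.

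We claim that the new potential satisfies
\begin{equation}\label{eq:refine}
\Psi'(m)=K\Psi(\Pi m)+R'(m),\qquad |R'|=o(Kk),\qquad\|\nabla^2R'\|=o(1).
\end{equation}
For the quadratic part this follows from the choice of the $A_{uv}$. Now fix an old type, and let $S$ be uniformly random. For a vector $a$, put $a_S=\ip{\mathbf 1_S}a/K$, and let $|a|_\xi$ be the Euclidean norm of $a$ on $\mathrm{supp}(\xi)\times[K]$. Cauchy--Schwarz and the variance formula for sampling without replacement give
\[
|a_S|+|\ip\xi{\Pi a}|=O(K^{-1/2})\,|a|_\xi,\qquad \E\big(a_S-\ip\xi{\Pi a}\big)^2=O(K^{-2})\,|a|_\xi^2 .
\]
In particular, $\E|m_S-\ip\xi{\Pi m}|=O(K^{-1/2})$ on the cube. So the new contribution $K\kappa\,\E\Lambda_j(m_S)$ differs from $K\kappa\Lambda_j(\ip\xi{\Pi m})$ by $O(\sqrt K)$. Its second derivative in direction $a$ is
\[
K\kappa\,\E\big[\Lambda_j''(m_S)a_S^2\big]=K\kappa\,\Lambda_j''(\ip\xi{\Pi m})\ip\xi{\Pi a}^2+O(K^{-1/2})\,|a|_\xi^2 .
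\]
Each old cloud meets $O(1)$ old types, so summing over types proves~\eqref{eq:refine}.

Take the products of the old fibers with $[K]$ as fibers. Let $\GG'$ be the set of $m$ in the cube with $\Pi m\in\GG$, and let $\mathbf u'=(\mathbf u\otimes\mathbf 1)/\sqrt K$. Property (H2) is immediate. Property (H1) follows from~\eqref{eq:refine}, because $\|\Pi x\|_*\le\|x\|_*$, $K|\Pi a|^2\le|a|^2$, and $a\perp\mathbf u'$ implies $\Pi a\perp\mathbf u$. Finally, convexity of $\iota$ gives $\Phi'(m)\le K\Phi(\Pi m)+o(Kk)$, with equality up to $o(Kk)$ when $m$ does not depend on the second index. This gives (H3) for large $K$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:open}

For antiferromagnetic Ising models classified by width, identity testing has the same computational threshold under the $\coorora$ and under the $\subcora$. Above that threshold, nearly linearly many subcube queries still contain enough information to test, but no polynomial-time algorithm can test unless $\mathsf{RP}=\mathsf{NP}$.

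For equal couplings, some cases remain open. Theorem~\ref{thm:uniform} needs $|\beta|$ to be small and loses a factor $1+\delta$, so it does not cover every $\beta<\beta_c(d)$ at a fixed degree $d$. It also uses either parallel edges or fields. One of the two is needed to obtain the sign $+z^4$ in Lemma~\ref{lem:quartic}, and zero-field models on simple graphs with equal couplings seem to require a new idea. It would also be interesting to prove the analogous result for the hard-core model.

\end{document}
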